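# The Oracle Complexity of Minty Minimax Problems in Terms of the Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of first-order queries needed to find an $\varepsilon$-stationary point of an $L$-smooth minimax problem under the Minty condition, when instances are measured by their initial value gap $\Delta$. The maximizing variable ranges over a Euclidean ball in $\mathbb R^k$, the dimension of the minimizing variable is unrestricted, and $\tau=L\Delta/\varepsilon^2$ exceeds an absolute constant. Shehu and Yao gave an $\Omega(\tau)$ lower bound for the Minty class and left open its relation to upper bounds based on the distance to a solution.

We prove that the complexity is $\Theta(\tau^2)$ for $k=1$ and $\exp(\Theta(k\tau))$ for $2\le k\le e^{c\tau}$, with absolute constants. The lower bounds hold for all randomized algorithms on known bounded domains, in very high dimension. The upper bounds are deterministic and do not use the Minty condition. Thus two maximizing variables already exclude every bound polynomial in $L\Delta/\varepsilon^2$, and in this range the Minty condition does not change the order of the complexity or, for $k\ge2$, of its logarithm.

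**Keywords:** nonconvex–nonconcave minimax optimization; Minty variational inequality; oracle complexity; Sperner's lemma.

**Mathematics Subject Classification:** 90C26, 90C47, 68Q17, 68Q25.

## 1 Introduction

### 1.1 Problem and motivation

We consider

$$\min_{x\in X}\max_{y\in Y}H(x,y),\tag{1}$$

where $X\subset\mathbb R^d$ is closed and convex and $Y\subset\mathbb R^k$ is a closed Euclidean ball. This is the problem of Shehu and Yao [17] with indicator regularizers. Writing $\mathcal N$ for normal cones, we call $(x,y)$ *$\varepsilon$-stationary* if

$$\operatorname{dist}\big(0,\ (\nabla_xH+\mathcal N_X(x))\times(-\nabla_yH+\mathcal N_Y(y))\big)\le\varepsilon .$$

Two scales are used for this task. If a Minty point lies at distance $D$, extragradient methods need $O(L^2D^2/\varepsilon^2)$ queries [6]. For minimization with value gap $\Delta$, the complexity is $\Theta(L\Delta/\varepsilon^2)$ [4].

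In [17], the upper bounds use $D$. Theorem E.3 there gives the lower bound $\Omega(L\Delta/\varepsilon^2)$, and Conjecture D.6 proposes $\Omega(\sqrt N L\Delta/\varepsilon^2)$ for sums of $N$ functions. Reconciling the two scales is listed as open. We determine how far Theorem E.3 can be raised.

**Positioning.** Smooth minimax problems are exponentially hard in general. This was proved for coupled constraints in [7]. For product constraints, PPAD-hardness was proved in [2], and the closest earlier result is the $2^{d^{\Omega(1)}}$ query bound of [3] on $[0,1]^d\times[0,1]^d$. There both players have growing dimension, the exponent is not matched, and no Minty condition is imposed.

Polynomial algorithms exist when $H$ is concave in $y$ [11], when $Y$ has small diameter [12], and under the Minty condition if the cost may depend polynomially on the dimension [1]. For finite-sum minimization without the Minty condition, the $\sqrt N$ lower bound under individual smoothness was proved in [14].

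### 1.2 The Minty variational inequality

**Definition 1.1.** A point $(x^*,y^*)\in X\times Y$ is a *Minty point* if

$$\langle\nabla_xH(x,y),x-x^*\rangle-\langle\nabla_yH(x,y),y-y^*\rangle\ge0\qquad\text{on }X\times Y.\tag{2}$$

Normal vectors add nonnegative terms to (2), so a Minty point satisfies Definition 1.1 of [17].

### 1.3 Contributions

Let $\tau=L\Delta/\varepsilon^2$ exceed an absolute constant, with $\Delta$ as in Assumption 2.1.

- (i) **Upper bounds.** A deterministic method uses $O(\tau^2)$ queries for $k=1$ and $\exp(O(k\tau))$ queries for every $k$. The bounds do not depend on $d$, $X$ or the radius of $Y$ (Theorem 3.2).
- (ii) **Matching lower bounds.** On instances with a Minty point, randomized algorithms need $\Omega(\tau^2)$ queries for $k=1$ and $\exp(\Omega(k\tau))$ queries for $2\le k\le e^{c\tau}$ (Theorem 4.5). The largest such $k$ gives a doubly exponential bound for the Minty class.
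- (iii) **Finite sums.** A scalar $y$ forces $\Omega(N+\tau^2)$ component queries. This implies the bound conjectured in [17], although not in the dimension proposed there (Corollary 4.6).

The dimension $d$ of our hard instances is at least exponential in $\tau$. We use no theorem of [17].

## 2 Preliminaries

**Assumption 2.1 (Smoothness and value gap).** The gradient of $H$ is $L$-Lipschitz on $X\times Y$, and for a given $x_0\in X$,

$$\max_{y\in Y}H(x_0,y)-\inf_{X\times Y}H\le\Delta .$$

This is the gap of [17, Theorem E.3] when $H$ does not depend on $y$. It also bounds the initial gap of $\max_yH(\cdot,y)$, so our lower bounds hold under that convention too.

**Definition 2.2 (First-order oracle).** An algorithm is given $X,Y,x_0,L,\Delta,\varepsilon$. A query at a point of $X\times Y$ returns $H$ and $\nabla H$. The algorithm must output an $\varepsilon$-stationary point with probability at least $2/3$.

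Rescaling $H$ and the variables lets us prescribe $L$ and $\varepsilon$ while preserving $\tau$ and (2).

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $B_R$ for a centered ball and $\Pi$ for projection. We fix the smooth step $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'(r)$ proportional to $e^{-1/(r(1-r))}$ on $(0,1)$.

## 3 A shooting algorithm

Normalize $L=\varepsilon=1$ and $Y=B_R$, so that $\Delta=\tau\ge1$. For $v\in\mathbb R^k$, put $y=\Pi_Yv$ and define

$$q(x,v)=\nabla_yH(x,y)-2(v-y),\qquad \mathcal E(x,v)=H(x,y)-\tfrac14\|q(x,v)\|^2 .$$

Here $q$ is a normal map [15] and $\mathcal E$ is a Douglas–Rachford-type envelope [13].

**Algorithm 1 (One shot from $v_0$).** Starting at $(x_0,v_0)$, perform $J=\lceil32\tau\rceil$ steps

$$x^+=\Pi_X\big(x-\tfrac13\nabla_xH(x,y)\big),\qquad v^+=v-\tfrac13q(x,v).$$

The shot *succeeds* if some step $\mathbf d=(x^+-x,\,v^+-v)$ has norm at most $1/4$. In that case, output the corresponding $(x^+,y)$.

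Both blocks descend. We then search over $v_0$, much as edge tracking searches over initial conditions [18]. Write $q_j=q(x_j,v_j)$.

**Lemma 3.1 (Descent).** *Every step satisfies $\mathcal E^+\le\mathcal E-\|\mathbf d\|^2$, and $(x^+,y)$ is $4\|\mathbf d\|$-stationary. A shot succeeds if $\mathcal E(x_J,v_J)\ge\inf H$ or if $\|q_J\|\le2$.*

*Proof.* Smoothness and the projection inequalities give

$$H^+-H\le-3\|\mathbf d_x\|^2+\langle q,y^+-y\rangle+\tfrac12\|\mathbf d\|^2 .$$

Since $q=-3\mathbf d_v$,

$$-\tfrac14(\|q^+\|^2-\|q\|^2)\le-\tfrac12\langle q,q^+-q\rangle\le\tfrac32\|\mathbf d\|^2-3\|\mathbf d_v\|^2-\langle q,y^+-y\rangle .$$

Adding proves the first claim. The normal vectors $-3\mathbf d_x-\nabla_xH(x,y)\in\mathcal N_X(x^+)$ and $2(v-y)\in\mathcal N_Y(y)$ give the second. A failed shot has $\mathcal E(x_J,v_J)<\inf H-\tau$, and therefore $\|q_J\|^2>4\tau\ge4$. $\square$

**Theorem 3.2 (Upper bounds).** *Under Assumption 2.1 with $\tau\ge1$, a deterministic algorithm finds an $\varepsilon$-stationary point with $C\tau^2$ queries if $k=1$, and with $e^{Ck\tau}$ queries for every $k$.*

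*Proof.* The update map is $2$-Lipschitz, so $v_0\mapsto q_J$ is $3\cdot2^J$-Lipschitz. For any fixed $y$, the descent lemma shows that the $x$-step from $x_0$ has length at most $\sqrt\tau$. Hence $\|x_{j+1}-x_0\|\le\frac43\|x_j-x_0\|+\sqrt\tau$, which gives $\|x_j-x_0\|\le2^j\sqrt\tau$. Let $b=\nabla_yH(x_0,0)$.

*Case $R\ge2^{J+3}\sqrt\tau$.* The descent lemma in $y$ gives $\|b\|\le\sqrt{2\tau}$. Starting from $v_0=0$, step $j$ has length at most $2^{j+1}\sqrt\tau$. Thus $v_J$ and $v_J-q_J$ lie in $Y$, and

$$\inf H\le H(x_J,v_J-q_J)\le H(x_J,v_J)-\tfrac12\|q_J\|^2\le\mathcal E(x_J,v_J).$$

This single shot succeeds.

*Case $R<2^{J+3}\sqrt\tau$.* Put $u_j=v_j-b/2$ and $B=2^{J+5}\sqrt\tau$. Then

$$q_j=-2u_j+e_j,\qquad u_{j+1}=\tfrac53u_j-\tfrac13e_j,\qquad \|e_j\|\le3R+2^J\sqrt\tau\le B .$$

Summing the recursion gives $\|u_0+\frac12(3/5)^Jq_J\|\le B$. By Brouwer's theorem, $q_J$ vanishes for some $\|u_0\|\le B$. Every shot started within $2^{-J-1}$ of such a zero succeeds. A net of this precision has $e^{O(k\tau)}$ points. For $k=1$, $q_J$ has opposite weak signs at $u_0=\pm B$, so bisection needs only $O(J)$ shots. $\square$

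## 4 Lower bounds for the Minty class

The hard instance is periodic in a phase controlled by the minimizing player. We make the phase derivative negative wherever the remaining variables are stationary, unless these variables reveal a solution of a hard search problem.

During each period, $y$ is copied into a memory, the memory is frozen at exponentially fine resolution, and a vector field is read at the stored point. If the field is nonzero there, the maximizing player's response allows the lost value to be restored. Periodicity keeps the gap bounded.

### 4.1 Three components

Throughout, $n$ is a sufficiently large integer and $1\le k\le e^{n/8}$. The three lemmas below are proved in the appendices.

**Lemma 4.1 (Hidden chain).** *Let $T\ge1$ be an integer, $R\ge6\sqrt T$ and $\varrho\in(0,1)$. In sufficiently high dimension there is a random smooth function $g\ge0$ with the following properties on $B_R$.*

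- *(i) $g(0)\le T$, $g\le T+R\sqrt T$, $\|\nabla g\|\le C\sqrt T$ and $\|\nabla^2g\|\le C$.*
- *(ii) $\operatorname{dist}(0,\nabla g(w)+\mathcal N_{B_R}(w))\ge c\min\{1,g(w)/T\}$.*
- *(iii) Some $w^*\in B_R$ satisfies $\langle\nabla g(w),w-w^*\rangle\ge cRT^{-1/2}\min\{1,g(w)/T\}$ for all $w\in B_R$.*
- *(iv) For any randomized first-order algorithm, with probability at least $1-\varrho$, its first $\lfloor T/2\rfloor$ queries all have $g\ge T/2$.*

Call $\mathcal Z:\mathbb R^k\to B_1$ *admissible* if it is $e^{n/4}$-Lipschitz and $\mathcal Z(\xi)=\xi/\|\xi\|$ for $\|\xi\|\ge1$. Call $\xi$ *marked* if $\|\mathcal Z(\xi)\|<1$.

**Lemma 4.2 (Search problem).** *Finding a marked point of every admissible field with probability at least $1/2$ requires $cn$ evaluations if $k=1$, and $e^{ckn}$ evaluations if $k\ge2$.*

Put $m=e^{n/3}$, $\phi(r)=\cos(\frac\pi2S(|r|))$ and $I=\mathbb Z^k\cap[-mn-1,mn+1]^k$. Define

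$$\kappa_i(\xi)=\prod_{l=1}^k\phi(m\xi_l-i_l),\qquad i\in I .$$

For $\|\xi\|\le n$, the vector $\kappa(\xi)$ has norm one and at most $2^k$ nonzero entries. Each of these has $\|i/m-\xi\|\le\sqrt k/m$. The map $\kappa$ is $Cm\sqrt k$-Lipschitz.

**Lemma 4.3 (Memory).** *There are absolute constants $C_0,C_1,\delta_0>0$ and a function $W\ge0$, with $W(0)=0$ and $Cn$-Lipschitz gradient, on a Euclidean space of points*

$$u=(u^1,u^2,\theta,t,p),\qquad\theta\in\mathbb R^k,\quad t\in\mathbb R,\quad p\in\mathbb R^I,$$

*with the following property. Let $u\in B_{C_0}$ and $\ell=(0,0,\ell_\theta,\ell_t,\ell_p)$ satisfy*

$$\|\ell\|\le\delta_0,\qquad\operatorname{dist}(0,\nabla W(u)+\ell+\mathcal N_{B_{C_0}}(u))\le\epsilon,\qquad\epsilon':=C_1\sqrt{\epsilon+1/n}\le\delta_0 .$$

- *(a) If $\ell_p=0$ and $\ell_t>\epsilon'$, then $|t|\le\epsilon'$ and $\langle\ell_\theta,y-\theta\rangle\ge-\epsilon'$ for every $\|y\|\le1$.*
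- *(b) If $\ell_t<-C_1\|\ell_p\|-\epsilon'$, then $\|(\theta,t,p)-(\xi/n,1,\kappa(\xi))\|\le\epsilon'$ for some $\|\xi\|\le n$.*

In (a), $\theta$ moves freely. In (b), $p$ identifies a cell of exponentially small diameter.

### 4.2 A periodic game

Let $Y=B_1$ and $u\in B_{C_0}$. Fix an admissible $\mathcal Z$, and set

$$f_i=\mathcal Z(i/m),\qquad\omega(r)=r^2S(2^{k+2}r-1),\qquad\omega_i=\omega(p_i).$$

Uniformly in $k$, we have $|\omega'(r)|\le C|r|$ and $|\omega''|\le C$. Call $i$ *active* if $\omega_i>0$. At most $C4^k$ indices are active at any point.

For $k\ge2$, put $G_i\equiv0$. For $k=1$, take independent chains $g_i$ from Lemma 4.1 with $T=n$ and $R=6\sqrt n$, and define the *locks*

$$G_i(w_i)=g_i(nw_i)/n,\qquad w_i\in B_{6/\sqrt n}.$$

Their values lie in $[0,7]$, their gradients are $O(\sqrt n)$, and their Hessians are $O(n)$. In both cases, write $w=(w_i)$ and let

$$F=\sum_i\omega_i\,S(2-4G_i)\,f_i .$$

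For $s\in[0,2\pi]$, define

$$\lambda_0=S'(s),\qquad\lambda_1=S(s-1)-S(s-4),\qquad\alpha=S(s)-S(s-2),$$

$$\beta=S(s-2)-S(s-3),\qquad\gamma=\tfrac12S(s-3)-\tfrac{s}{4\pi}.$$

All five functions extend smoothly with period $2\pi$, and $0\le\beta\le\lambda_1$. Set

$$h=\lambda_0t+\lambda_1\Big[\Lambda(1-t)+\Lambda'\sum_i\omega_iG_i\Big]+\alpha\|y-\theta\|^2-\beta\langle F,y\rangle+\gamma+C_3.\tag{3}$$

Choose the absolute constants in the following order.

1. Put $\Lambda'=1+4\max S'$. Then $\|\nabla_ph\|\le C_2\lambda_1$, with $C_2$ independent of $\Lambda$.
2. Put $\Lambda=C_1C_2+1$, and choose $C_3$ so that $h\ge0$.
3. Choose $\delta\in(0,1]$ so that $\delta\|\nabla_uh\|\le\delta_0$.

In all its variables, $h$ has values $O(1)$, gradient $O(\sqrt n)$ and Hessian $O(n)$.

**Proposition 4.4 (Stationary points reveal marked points).** *There are absolute constants $\epsilon_0>0$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that $|\partial_sh|\le\epsilon_0$, and that $((u,w),y)$ is $\epsilon_0$-stationary for $W+\delta h$ with $s$ fixed. Then $i/m$ is marked for some active $i$.*

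*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and errors tending to zero. The dimension $k$, the field and the locks may vary along it. Stationarity in $y$ gives

$$2\alpha(y-\theta)-\beta F-\nu y=o(1),\qquad\nu\ge0,\qquad\nu(1-\|y\|)=0.\tag{4}$$

Pass to a subsequence along which $s$, $t$, $\nu$, the bracket in (3), and the Gram matrix of $y,\theta,F$ converge. We regard the three limiting vectors as elements of $\mathbb R^3$. We apply Lemma 4.3 with $\ell=\delta\nabla_uh$, so that $\ell_t=\delta(\lambda_0-\Lambda\lambda_1)$ and $\ell_\theta=2\delta\alpha(\theta-y)$.

*Step 1 (copying).* Suppose the limiting phase lies in $(0,1)$. Then $\lambda_0,\alpha$ have positive limits and eventually $\ell_p=0$. Part (a) gives $t\to0$ and $\|y-\theta\|\to0$.

*Step 2 (reading).* Suppose the limiting phase lies in $(1,5)$. Then $\lambda_1$ has a positive limit and eventually $\lambda_0=0$. Part (b) gives

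$$t\to1,\qquad\theta=\xi/n+o(1),\qquad p=\kappa(\xi)+o(1).$$

If $k=1$, the coefficient of $\nabla G_i$ in $\nabla_{w_i}h$ is

$$\omega_i\big(\Lambda'\lambda_1+4\beta S'(2-4G_i)\langle f_i,y\rangle\big)\ge\lambda_1\omega_i .$$

Lemma 4.1(ii) and the bounded number of active indices then give $\sum_i\omega_iG_i\to0$. This is trivially true for $k\ge2$. Hence the bracket in (3) tends to zero. Since $1-S(2-4G_i)\le4G_i$, we also have $F=\sum_i\omega_if_i+o(1)$.

Let $I_0$ be the support of $\kappa(\xi)$. The total weight $\sum\omega_i$ outside $I_0$ is $o(1)$. Thresholding removes at most $2^k4^{-k-1}\le1/8$ from $\sum_{I_0}p_i^2$, so the weight inside $I_0$ lies between $7/8-o(1)$ and $1+o(1)$.

For $i\in I_0$, we have $\|f_i-\mathcal Z(\xi)\|\le e^{n/4}\sqrt k/m=o(1)$. Some such index is active and hence unmarked, so $\|\mathcal Z(\xi)\|\to1$. If $\theta$ has a nonzero limit, then eventually $\mathcal Z(\xi)=\xi/\|\xi\|$. In the limit, therefore,

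$$\tfrac78\le\|F\|\le1,\qquad\theta=\rho e,\qquad\text{where }e=F/\|F\|\text{ and }\rho\ge0.\tag{5}$$

*Step 3 (the phase derivative).* The derivatives $\lambda_0'$ and $\lambda_1'$ vanish outside $(0,1)$ and $(1,5)$, respectively. Steps 1 and 2 thus give, in the limit,

$$0=\partial_sh=\alpha'\|y-\theta\|^2-\beta'\langle F,y\rangle+\gamma'.\tag{6}$$

For $s\in(2,4)$, equations (4) and (5) give

$$(2\alpha-\nu)y=(2\alpha\rho+\beta\|F\|)e\ne0 .$$

Either $\alpha>0$ and $y$ is a positive multiple of $e$, or $y=-e$. There are three cases.

- If $s\in(2,3)$, the right side of (6) equals $-S'(s-2)\big(\|y-\theta\|^2+\langle F,y\rangle\big)-\frac1{4\pi}$. The expression in parentheses is nonnegative in both alternatives: at $y=-e$ it is $(1+\rho)^2-\|F\|$.
- If $s\in(3,4)$, then $\alpha=0$ and $y=-e$. The right side equals $S'(s-3)(\frac12-\|F\|)-\frac1{4\pi}$.
- At every other phase it equals $-\frac1{4\pi}$, using Step 1 on $(0,1)$.

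Each case contradicts (6). $\square$

### 4.3 The lower bound

**Theorem 4.5 (Lower bounds under the Minty condition).** *There are absolute constants $c,C,\tau_0>0$ with the following property. Let $\tau\ge\tau_0$ and $1\le k\le e^{c\tau}$, and put*

$$Q=c\tau^2\quad\text{if }k=1,\qquad\qquad Q=e^{ck\tau}\quad\text{if }k\ge2 .$$

*There are a finite product $X$ of Euclidean balls, a ball $Y\subset\mathbb R^k$, a point $x_0$, and a family of functions satisfying Assumption 2.1 and (2), such that no randomized algorithm solves every member with at most $Q$ queries. Each member has a Minty point within distance $Q^C\varepsilon/L$ of $(x_0,0)$.*

*Proof.* We construct instances with smoothness $O(n)$, gap $O(1)$ and a constant tolerance. Taking $n$ to be the integer part of a small constant times $\tau$ and rescaling then gives the prescribed parameters. Let $T=2\lceil Q\rceil+2$.

*Step 1 (the clock).* Add variables $\zeta\in B_{3T}\subset\mathbb R^2$ and $w_{\rm c}\in B_{6\sqrt T}$, and an independent chain $g_{\rm c}$ with $T$ links. Define

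$$H_1=W(u)+\delta\,S\!\left(\tfrac{\|\zeta\|}T-1\right)h(T\arg\zeta,u,w,y)+S\!\left(3-\tfrac{\|\zeta\|}T\right)g_{\rm c}(w_{\rm c}).$$

This is well defined because $T$ is an integer. It is nonnegative and has $O(n)$-Lipschitz gradient, since $g_{\rm c}\le7T$. At $\zeta=(3T,0)$, with all other minimizing variables zero, it is $O(1)$ for every $y$.

Consider an $\varepsilon$-stationary point of $H_1$ with $g_{\rm c}\ge T/2$, where $\varepsilon$ is a sufficiently small absolute constant. If $\|\zeta\|\le2T$, the $w_{\rm c}$-block contradicts Lemma 4.1(ii). Thus $\|\zeta\|>2T$.

The normal cone in $\zeta$ is radial, and the tangential derivative has magnitude at least $\delta|\partial_sh|/3$. Proposition 4.4 therefore applies, and some active index is marked.

*Step 2 (the Minty point).* Write $x_1=(u,w,\zeta,w_{\rm c})$. Let $A\ge1$ bound each of

$$H_1,\qquad\|\nabla H_1\|,\qquad|\langle\nabla_{x_1}H_1,x_1\rangle-\langle\nabla_yH_1,y\rangle|$$

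over the domain and all realizations. We may take $A$ polynomial in $n$ and $T$, because only active locks contribute.

Take another independent chain $g_{\rm M}$ with $T$ links and radius $R=CAT^{3/2}$. Add a minimizing variable $v\in B_{AR}$, initially zero, and set

$$G(v)=g_{\rm M}(v/A)/T,\qquad H=S(4G-1)\,H_1+G.\tag{7}$$

Since $\|\nabla G\|\le C/A$ and $\|\nabla^2G\|\le C/A^2$, the gradient of $H$ is $O(n)$-Lipschitz. Its gap is $O(1)$, because $H\ge0$ and $G(0)\le1$.

By Lemma 4.1(iii), the point $v^*=Aw^*$ satisfies $\langle\nabla G,v-v^*\rangle\ge0$ everywhere. For a large enough constant in $R$, this inner product is at least $A$ wherever $G\ge1/4$. Take $x^*=(0,v^*)$ and $y^*=0$. The left side of (2) is at least

$$-A\,S(4G-1)+\big(1+4S'(4G-1)H_1\big)\langle\nabla G,v-v^*\rangle\ge0 .$$

So this is a Minty point, and its distance from the start is polynomial in $n$ and $T$. Wherever $G\ge1/2$, stationarity for $H$ implies stationarity for $H_1$.

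*Step 3 (simulation).* Suppose an algorithm solves all these instances with at most $Q$ queries, and count its output as one more query. Given an oracle for $\mathcal Z$, we sample the chains ourselves and simulate the algorithm.

Apply Lemma 4.1(iv) to each chain, treating the rest of the simulation as part of the querying algorithm. Lock $i$ is consulted only when $i$ is active. Choose the failure probabilities to sum to at most $1/6$.

With probability at least $1/2$, the algorithm succeeds and no chain fails. Its output then has $G\ge1/2$ and $g_{\rm c}\ge T/2$. By Steps 1 and 2, reading the active samples $f_i$ at the output reveals a marked point.

An oracle answer depends on $f_i$ only if $i$ is active and $G_i<1/2$. For $k\ge2$, the simulation therefore reads at most $C4^kT$ samples. For $k=1$, sample $f_i$ is not needed during the first $\lfloor n/2\rfloor$ queries at which $i$ is active. It then reads at most $C(T/n+1)$ distinct samples.

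We abort if these budgets are exceeded. For small enough $c$ and large enough $\tau_0$, both budgets contradict Lemma 4.2. $\square$

**Corollary 4.6 (Finite sums).** *Let $H=\frac1N\sum_iH_i$ have $L$-smooth components, with one component returned per query. For $k=1$, $\tau\ge\tau_0$ and unrestricted $d$, problems satisfying Assumption 2.1 and (2) require*

$$\Omega(N+\tau^2)\ \ge\ \Omega(\sqrt N\,\tau)$$

*queries.*

*Proof.* Identical components and Theorem 4.5 give $\Omega(\tau^2)$.

For $\Omega(N)$, take $H_i=\frac L2x^2-b_ix$ on $X=[-4\varepsilon/L,4\varepsilon/L]$, with $x_0=0$. One uniformly random $b_i$ equals $\pm2N\varepsilon$ with a random sign, and the others vanish. The average is convex and has gap $2\varepsilon^2/L$. The two signs have disjoint sets of $\varepsilon$-stationary points, so $N/4$ queries succeed with probability at most $5/8$. $\square$

By Markov's inequality, the same order holds for the expected-residual criterion of [17, Conjecture D.6]. The conjectured rate is thus a valid lower bound in sufficiently high dimension. It is not optimal when $\tau\gg\sqrt N$.

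## 5 Conclusion

The $\Omega(\tau)$ bound of [17, Theorem E.3] rises to $\Theta(\tau^2)$ with one maximizing variable and to $\exp(\Theta(k\tau))$ with $2\le k\le e^{c\tau}$ of them. Theorem 3.2 shows that these orders cannot be raised further. In particular, the distance in dimension-free polynomial guarantees for Minty problems cannot be replaced by the value gap.

Open problems include the exponent for $k>e^{c\tau}$, the smallest dimension in which the scalar lower bound holds, and the scalar finite-sum complexity between $N+\tau^2$ and $N\tau^2$.

## A A hidden star-monotone chain

We prove Lemma 4.1. The chain and its random rotation follow [4, 19]. Obtaining a Minty point from the signs of the partial derivatives is the idea of [17, Lemma E.1].

With $u_0=2$, define

$$\bar g(u)=\sum_{j=1}^T\Big[1-S(u_{j-1}-1)\,S\big(\tfrac{u_j+3}6\big)+\int_{u_j}^\infty S(-r-1)\,dr\Big].$$

Let $g(w)=\bar g(U^\top w)$, where $U$ has $T$ uniformly random orthonormal columns $U_j$. The partial derivatives of $\bar g$ are bounded, and its Hessian is tridiagonal with bounded entries. Each integral is at most $|u_j|$ and vanishes at $u_j=0$. This proves (i).

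Every $\partial_j\bar g$ is nonpositive and vanishes when $u_j\ge3$. Put $a=\|\nabla\bar g\|_\infty$. If some $u_j<2$, the first such coordinate gives $a\ge c$. Otherwise, $1-S\le S'$ on $[1/2,\infty)$ gives $\bar g\le6Ta$. Hence

$$a\ge c\min\{1,\bar g/T\}.$$

For (ii), let $\nu w$ be a normal vector and put $\rho=\|\nabla g+\nu w\|$. Then $\nu R\le\rho+a\sqrt T$. Projecting onto a column with $\partial_j\bar g=-a<0$ gives $\rho\ge a-3\nu$. Since $R\ge6\sqrt T$, it follows that $\rho\ge a/3$.

For (iii), take $w^*=RT^{-1/2}\sum_jU_j$. Then

$$\langle\nabla g,w-w^*\rangle\ge a(RT^{-1/2}-3)\ge\tfrac12aRT^{-1/2}.$$

For (iv), consider an ideal run that answers query $w^j$ after replacing $U_{j+1},\dots,U_T$ by zero. Given the seed, $w^j$ depends only on $U_1,\dots,U_{j-1}$. In ambient dimension $d'$, concentration on the sphere gives

$$\Pr\big(|\langle U_i,w^j\rangle|\ge1\big)\le2e^{-(d'-T)/(2R^2)}\qquad(i\ge j).$$

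For large $d'$, none of these events occurs, with probability at least $1-\varrho$. In that case all summands of $\bar g$ after the $j$th equal one near query $j$. The ideal and true runs then coincide, and $g(w^j)\ge T-j$. $\square$

## B The search problem

We prove Lemma 4.2. Put $M=\lfloor e^{n/8}\rfloor$.

**One dimension.** Let $\mathcal Z(\xi)=\Pi_{[-1,1]}(M(\xi-\xi^*))$, with $\xi^*$ uniform on $\{3j/M:0\le j\le M/6\}$. The marked intervals of different fields are disjoint, and each query has at most three possible answers. Thus $b$ queries succeed with probability at most $6\cdot3^b/M$, which forces $b\ge cn$.

**A planar field.** We use [9, Theorem 8]. Consider the regular subdivision of a triangle with $m_0$ segments per side. Its vertices receive three labels, and each side omits its own prescribed label. Finding a trichromatic cell with probability $2/3$ requires $\Omega(\sqrt{m_0})$ label queries.

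Take $J=1+\lfloor(k-2)/4\rfloor\ge k/8$ and $m_0=M^J$. Let the triangle $\Sigma$ be equilateral and inscribed in the unit circle. Identify each label with the corner opposite the side that omits it. Linear interpolation gives a map $\varphi:\Sigma\to\Sigma$ that preserves each side.

For $b\in\partial\Sigma$, extend it by

$$\varphi(\rho b)=(2-\rho)\varphi(b)+(\rho-1)b\quad(1\le\rho\le2),\qquad\varphi(\rho b)=b\quad(\rho\ge2).$$

The map $\varphi$ is $Cm_0$-Lipschitz and has norm at most one. Outside trichromatic cells it takes values in $\partial\Sigma$, so it has norm at least $1/2$ there. It is a positive multiple of its argument outside the disc of radius two.

**Folding into $k$ dimensions.** As in the folding reductions of [5], we trade resolution for dimension. Write

$$z=\big(t,(z_{lj}),z'\big),\qquad t\in\mathbb R^2,\qquad z_{lj}\in\mathbb C\quad(l=1,2,\ 1\le j<J),$$

where $z'$ holds the remaining coordinates. Define

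$$e_{l1}=e^{\mathrm iMt_l},\qquad e_{l,j+1}=\min\{1,2|z_{lj}|\}\,(z_{lj}/|z_{lj}|)^M,\qquad r_{lj}=z_{lj}-e_{lj}.$$

Where all $|r_{lj}|<1/2$, induction gives $|e_{lj}|=1$ and $|z_{lj}|>1/2$. On this open set put

$$\hat t_l=t_l+\sum_jM^{-j}\arg(z_{lj}/e_{lj}),$$

using principal arguments. Then $\|\hat t-t\|\le1$. For $J>1$, the identity

$$e^{\mathrm iM^{J-1}\hat t_l}=z_{l,J-1}/|z_{l,J-1}|$$

shows that $\hat t$ is locally $CM^{1-J}$-Lipschitz. For $J=1$, we simply have $\hat t=t$. In both cases $\varphi(\hat t)$ is locally $CM$-Lipschitz.

Let $\chi=S(2-4\max|r_{lj}|)$, with an empty maximum equal to zero, and define

$$V(z)=\big(\chi\,\varphi(\hat t)+t-\Pi_{B_3}t,\ (r_{lj}),\ z'\big).$$

The product is taken to be zero where $\chi=0$. This field is $CM$-Lipschitz and satisfies $\|V(z)-z\|\le R:=5\sqrt k$.

If $\|V(z)\|<1/4$, then $\chi=1$. Moreover $\langle\varphi(\hat t),t-\Pi_{B_3}t\rangle\ge0$, so $\|\varphi(\hat t)\|<1/4$. Thus $\hat t$ lies in a trichromatic cell.

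Finally, put

$$\tilde V(z)=z+S(3-\|z\|/R)(V(z)-z),\qquad\mathcal Z(\xi)=\frac{\tilde V(3R\xi)}{\max\{1/4,\|\tilde V(3R\xi)\|\}}.$$

The field $\tilde V$ equals $V$ on $B_{2R}$, has norm at least $R$ outside it, and is the identity outside $B_{3R}$. The Lipschitz constant of $\mathcal Z$ is at most $CM\sqrt k\le e^{n/4}$, so $\mathcal Z$ is admissible.

Each evaluation reads at most three labels, and each marked point identifies a trichromatic cell. Two runs with verification raise success probability $1/2$ above $2/3$. Hence $\Omega(M^{J/2})\ge e^{ckn}$ evaluations are necessary. $\square$

## C A hyperbolic memory

We prove Lemma 4.3. Hyperbolic volume growth has been used for lower bounds in geodesically convex optimization [10]. Here we bring it into a Euclidean problem through a convex hull of embedded points.

### C.1 Construction

Let

$$\mathcal A=\{a=(\xi_a,\eta_a):\|\xi_a\|\le n,\ 0\le\eta_a\le n\},\qquad r_a=e^{-\eta_a}.$$

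We call $\eta$ the *depth*. A velocity $v=(\dot\xi,\dot\eta)$ at $a$ has hyperbolic length

$$|v|=\big(\dot\eta^2+\|\dot\xi\|^2/r_a^2\big)^{1/2}.$$

It is *feasible* if $a+sv\in\mathcal A$ for small $s>0$. We write $D_v$ for differentiation at $a$ along $v$.

With $\Gamma(a,b)=\|\xi_a-\xi_b\|^2+r_a^2+r_b^2$, define

$$K(a,b)=\log\frac{\Gamma(a,b)}{2r_ar_b}+\sqrt{1+\|\xi_a-\xi_b\|^2}-1 .$$

Its derivatives in $a$ are

$$\partial_\eta K=1-\frac{2r_a^2}\Gamma,\qquad\nabla_\xi K=\Big(\frac2\Gamma+\frac1{\sqrt{1+\|\xi_a-\xi_b\|^2}}\Big)(\xi_a-\xi_b).\tag{8}$$

In particular, $|D_vK|\le2|v|$.

The kernel $K$ is a squared Hilbert distance. Its first term is $\log\cosh$ of hyperbolic distance [8]; in Klein coordinates, the embedding is $a\mapsto(a^{\otimes j}/\sqrt{2j})_{j\ge1}$. The remainder is a Bernstein function of $\|\xi_a-\xi_b\|^2$ that vanishes at zero, and hence is a squared Hilbert distance by [16].

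Since $K$ is smooth, the embedding is $C^1$. Expanding $K$ on the diagonal shows that its derivative along $v$ has squared norm $(|v|^2+\|\dot\xi\|^2)/2\le|v|^2$.

Translate the embedding so that $(0,0)$ maps to zero. Its values and unit derivatives on $\mathcal A$ form a compact set. A suitable finite-dimensional orthogonal projection $P$ therefore satisfies

$$\|D_vP\|\le|v|,\qquad\big|D_v\|P(a)-P(b)\|^2-D_vK(a,b)\big|\le|v|/n,\qquad\|P\|^2\le Cn .$$

Define

$$\Phi(a)=\big(\xi_a/n,\ \eta_a/n,\ S(2\eta_a/n-1)\kappa(\xi_a)\big),\qquad E(a)=\big(P(a)/n,\ \|P(a)\|^2/n,\ \Phi(a)\big).$$

Because $m\sqrt k\,e^{-n/2}\le C/n$, we have $\|D_vE\|\le C|v|/n$. Also $E(0,0)=0$, and $\|E\|\le C_0-1$ for an absolute constant $C_0$.

Let $\mathcal K=\operatorname{conv}E(\mathcal A)$ and $W_0(u)=u^2-n\|u^1\|^2$, where $u^2$ is the scalar second block. For every probability measure $\mu$ on $\mathcal A$,

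$$W_0\Big(\int E\,d\mu\Big)=\frac1{2n}\iint\|P(a)-P(b)\|^2\,d\mu\,d\mu\ge0.\tag{9}$$

Set

$$W(u)=\min_{u'\in\mathcal K}\big\{W_0(u')+2n\|u-u'\|^2\big\}.$$

The minimization is $2n$-strongly convex, and its solution $u'$ is $2$-Lipschitz in $u$. Thus $\nabla W(u)=4n(u-u')$ is $12n$-Lipschitz, with $W\ge0$ and $W(0)=0$.

### C.2 From a small residual to balanced atoms

Put $\sigma=\sqrt{\epsilon+1/n}$. The constants below do not depend on $\delta_0$ or $C_1$. We choose $\delta_0$ small and then $C_1$ large.

On $\partial B_{C_0}$, the outward derivative of $W$ is at least $4n$. Hence $u$ is interior, $\|\nabla W(u)+\ell\|\le\epsilon$, and $\|u-u'\|\le1/n$.

Write $u'=\int E\,d\mu$ with $\mu$ finitely supported, and define

$$\mathcal F(a,v)=\int D_vK(a,b)\,d\mu(b)+n\langle\ell,D_vE(a)\rangle .$$

Give each atom a feasible velocity $v(a)$ of length at most one. The resulting velocity $\dot u'$ is tangent to $\mathcal K$ and has norm at most $C/n$. Optimality of $u'$ gives $\langle\nabla W_0(u')-\nabla W(u),\dot u'\rangle\ge0$. Together with (9), this yields

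$$\int\mathcal F(a,v(a))\,d\mu(a)\ge-C\sigma^2 .$$

The velocities may be chosen independently. The atoms that admit a feasible $|v|\le1$ with $\mathcal F(a,v)<-\sigma$ therefore have total mass at most $C\sigma$. Delete them and renormalize $\mu$. Since $D_vK$ and $\Phi$ are bounded, the new measure satisfies

$$\mathcal F(a,v)\ge-C\sigma|v|,\qquad\Big\|(\theta,t,p)-\int\Phi\,d\mu\Big\|\le C\sigma\tag{10}$$

at every atom and for every feasible $v$.

Suppose all atoms move with feasible velocities of length at most two, and no pairwise value of $K$ increases. Averaging (10) and using the symmetry of $K$ gives

$$n\int\langle\ell,D_{v(a)}E(a)\rangle\,d\mu(a)\ge-C\sigma.\tag{11}$$

Fix a deepest atom $a$. By (8), $\partial_\eta K(a,b)\ge0$ for every atom $b$.

### C.3 Proof of part (a)

If $\eta_a>0$, the velocity $(0,-1)$ gives $\mathcal F\le-\ell_t$, contradicting (10). Thus all atoms have depth zero, and $|t|\le C\sigma$.

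Now move each atom with velocity $(y-\xi/n,0)$. This is feasible and contracts all horizontal distances. By (10) and (11), $\langle\ell_\theta,y-\theta\rangle\ge-C\sigma$.

### C.4 Proof of part (b)

By (10), at every atom $b$ and for every feasible unit velocity,

$$\int D_vK(b,b')\,d\mu(b')\ge-C\delta_0.\tag{12}$$

*Step 1 (a cluster).* We show that atoms $b'$ of total mass at least $1-C\delta_0$ satisfy

$$\|\xi_{b'}-\xi_a\|\le r_a/10,\qquad r_{b'}^2\le1.01\,r_a^2.\tag{13}$$

If $\eta_a>0$, apply (12) to the velocity $(0,-1)$ at $a$. The nonnegative quantity $1-2r_a^2/\Gamma(a,b')$ has mean at most $C\delta_0$. Markov's inequality gives $\Gamma(a,b')\le2.01r_a^2$ outside mass $C\delta_0$, which implies (13).

If $\eta_a=0$, all atoms have depth zero. Choose two at maximal Euclidean distance $\rho$, and move each toward the other at unit speed. Every atom projects between them. By (8), the two derivatives against any atom sum to at most $-\rho/\sqrt{1+\rho^2}$. Thus (12) gives $\rho\le C\delta_0$, and (13) holds for all atoms.

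*Step 2 (no outliers).* Let $b$ be any atom and put $\rho=\|\xi_b-\xi_a\|$. Recall that $r_b\ge r_a$. In each case below, the indicated feasible unit velocity satisfies $D_vK(b,b')\le-1/25$ for every $b'$ in the cluster (13).

- If $r_b/4\le\rho\le2r_b$, move horizontally toward $\xi_a$. The component of $\xi_b-\xi_{b'}$ along $\xi_b-\xi_a$ is at least $0.15r_b$, and $\Gamma\le7r_b^2$.
- If $\rho>2r_b$ and $\eta_b=0$, move horizontally toward $\xi_a$. The square-root term alone decreases at rate at least $1/2$.
- If $\rho>2r_b$ and $\eta_b>0$, decrease the depth. Here $\Gamma\ge4.6r_b^2$.
- If $\rho<r_b/4$ and $r_b>2r_a$, increase the depth. Here $\Gamma\le1.35r_b^2$.

The mass outside the cluster contributes at most $C\delta_0$, so each case contradicts (12). Every atom therefore satisfies

$$r_a\le r_b\le2r_a,\qquad\|\xi_b-\xi_a\|\le r_a/2.\tag{14}$$

*Step 3 (full depth).* Suppose $\eta_a<n$, and let $\bar\xi=\int\xi\,d\mu$. Move each atom $b$ with velocity $(\bar\xi-\xi_b,1)$. By (14), these velocities are feasible and have length at most $\sqrt2$.

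They generate a dilation that preserves $\Gamma(b,b')/(r_br_{b'})$ and contracts horizontal distances. Their horizontal mean is zero, so (11) gives

$$\ell_t+C\|\ell_p\|\ge-C\sigma .$$

This contradicts the hypothesis of (b). Hence $\eta_a=n$ and $\Phi(a)=(\xi_a/n,1,\kappa(\xi_a))$.

By (14), every atom is joined to $a$ within $\mathcal A$ by a path of bounded hyperbolic length. Thus $\|\Phi(b)-\Phi(a)\|\le C/n$ for every atom $b$, and (10) proves (b). $\square$
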